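# Near-Optimal Surrogate-Based Bayesian Inference with Arbitrary Surrogate Models via Consensus Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate for an expensive likelihood must be accurate where the posterior has mass, but that region is unknown when the design is chosen. We determine how many evaluations are needed to overcome this circularity. Our design, *consensus annealing*, samples from the annealed expected posterior at the lowest temperature at which independent surrogate draws still agree. The target is a fixed function, and the surrogate prior may be non-Gaussian and misspecified. Let $K$ be the Kullback–Leibler cost of a good surrogate under that prior. If the tempered posteriors admit Markov kernels of conductance $\Phi$, we prove a total-variation oracle inequality in which $O(K/(\Phi\varepsilon))$ kernel steps give estimation error $\varepsilon$, from a cold start. The standard guarantee for running the chain and then fitting a density requires $K/(\Phi\varepsilon)^2$ steps, plus burn-in. For log-concave posteriors in dimension $d$, no kernel is needed and $O(dK/\varepsilon)$ evaluations suffice, regardless of smoothness, conditioning or concentration. Both budgets are optimal among all adaptive designs, up to logarithms. Under noisy evaluations, the leading error term for log-concave posteriors has no factor of $d$. Heating is essential: without it, expected-posterior designs can require exponentially many evaluations.

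## 1 Introduction

When a single likelihood evaluation is costly, the posterior is often computed from a surrogate fitted to a small design. Helin et al. (2024) bound the resulting error in a norm weighted by the true posterior. They also point out the circularity that this creates: a good design depends on the distribution to be computed.

Sequential designs try to break the circle by substituting the current surrogate for the truth. In sampling-based adaptive active learning (SALE; Li, 2026), each draw $g$ from a Gaussian-process (GP) posterior induces a law proportional to $e^{g/\tau}$. Averaging these laws gives the expected posterior (EP) at $\tau=1$ and the annealed objective (AO) at $\tau<1$. SALE locates posterior mass with the AO and calibrates the surrogate with the EP.

Li proves rates for the expected total-variation (TV) error when the log-posterior is drawn from the GP used by the algorithm. The proofs rest on the Gaussian variance update, and the constant for the implemented rule is exponential in the range of the log-posterior. They do not cover a fixed target, a prior over hyperparameters, a neural network, or a surrogate that is wrong in the tails.

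Outside the Gaussian setting there is a real obstruction. A nonlinear model can contain exponentially many candidates, each placing its mass in a region where all the others agree. A design that follows the current surrogate then refutes them one at a time. This leaves a basic question. *How many evaluations does it take to learn a posterior with a given surrogate model, and is the answer better than what Markov chain Monte Carlo (MCMC) provides?*

We answer this question for rapidly mixing posteriors and for log-concave posteriors. We use Li's annealed family at temperatures $\tau\ge1$. Heating makes the candidates overlap, so that one evaluation tests many of them at once. Isoperimetry then ensures that any mass they jointly miss can be detected one local move away.

### 1.1 Contributions

1. For any surrogate prior and any posterior whose tempered versions admit kernels of conductance $\Phi$, we prove a high-probability TV oracle inequality with estimation term $K/(\Phi T)$ after $T$ kernel steps (Theorem 5). The approximation term is also measured in TV, so uniform accuracy is not required.

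2. For log-concave posteriors, we give an affine-invariant design with estimation term $dK/T$ and two evaluations per round (Theorem 8). It needs no warm start or preconditioner.

3. For log-concave posteriors with noisy evaluations and ordinary Bayesian updating, we obtain error of order $\sqrt{K/T}+dK/T$ (Theorem 10).

4. We show that no adaptive design improves on the first two budgets by more than logarithmic factors (Theorem 11). We also show that the unheated EP, the AO and Thompson sampling can all require $e^{\Omega(d)}$ evaluations on a problem that our design solves with $O(d^2)$ (Proposition 12).

Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 presents the method and the results, and Section 5 concludes. The proofs are in Appendix A.

## 2 Problem Setup and Theoretical Framework

Let $\lambda$ be a reference probability measure on a standard Borel space $\Omega$, for example the prior on the parameter $\theta$. For a measurable $g:\Omega\to\mathbb R$ that is bounded above, write
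$$Z(g)=\int e^g\,d\lambda,\qquad p_g=e^g/Z(g),\qquad \pi_g(d\theta)=p_g(\theta)\,\lambda(d\theta).$$
The target is $\pi_f$, where $f$ is a fixed unknown function of this kind. Evaluations of $f$ are exact, except in Section 4.5. Cost is measured in evaluations, and computations involving only the surrogate are treated as free and exact.

A *surrogate prior* $\Pi_0$ is a probability law on a jointly measurable family of such functions. We do not assume that $f$ is drawn from $\Pi_0$ or lies in its support. After $t$ rounds, the history is $\mathcal H_t$ and the surrogate law is $\Pi_t$.

Integrals without a stated measure are with respect to $\lambda$. We write $\mu\varphi$ for $\int\varphi\,d\mu$, $\wedge$ for the minimum, and $\mathbb B^k$ for the closed unit ball of $\mathbb R^k$. The letters $c$ and $C$ denote positive universal constants.

### 2.1 Standing Assumptions

Each upper bound uses one of the following two assumptions.

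**Assumption 1.** For each $\beta\in(0,1]$ we can simulate a Markov kernel $M_\beta$, measurable in $\beta$, that leaves $\pi_{\beta f}$ invariant. For a known $\Phi\in(0,1]$ and every measurable $A$,
$$\int_A M_\beta(\theta,A^c)\,\pi_{\beta f}(d\theta)\ \ge\ \Phi\,\{\pi_{\beta f}(A)\wedge\pi_{\beta f}(A^c)\}.$$

The kernels need not be reversible, and the target need not be unimodal.

**Assumption 2.** The set $\Omega\subset\mathbb R^d$ is a convex body, and $\lambda$ is Lebesgue measure scaled so that $\lambda(\Omega)=1$. The function $f$ and all surrogates are concave on $\Omega$.

Throughout, "concave" includes bounded and upper semicontinuous. Under Assumption 2, the densities $p_g$ are extended by zero outside $\Omega$.

Let $\psi\ge1$ be the smallest constant with the following property. For every log-concave law $\mu$ on $\mathbb R^{d+1}$ with nonsingular covariance $\Gamma$, every closed $S$ with $\mu(S)\ge1/2$, and every $\eta>0$,
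$$1-\mu(S+\eta\,\Gamma^{1/2}\mathbb B^{d+1})\le e^{-\eta/\psi}\{1-\mu(S)\}. \tag{1}$$
This is the integrated form of Cheeger's isoperimetric inequality (Bobkov and Houdré, 1997). Klartag (2023, Theorem 1.2) gives $\psi\le C\sqrt{\log(d+1)}$. The recent proofs of the Kannan–Lovász–Simonovits conjecture give $\psi\le C$ (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026). We display $\psi$ in formal statements and treat it as a constant elsewhere.

### 2.2 Annealed Laws Induced by the Surrogate

**Definition 3.** For $\beta\in[0,1]$, the *annealed EP* and the *disagreement* at round $t$ are
$$\bar\pi_{\beta,t}=\int\pi_{\beta g}\,\Pi_t(dg),\qquad R_t(\beta)=\iint \mathrm{TV}(\pi_{\beta g},\pi_{\beta h})\,\Pi_t(dg)\,\Pi_t(dh).$$
The density of $\bar\pi_{\beta,t}$ is $\bar p_{\beta,t}$. Our estimator is the time-averaged EP,
$$\widehat\pi_T=\frac1T\sum_{t=0}^{T-1}\bar\pi_{1,t}.$$

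The annealed EP is Li's AO formula with $\tau=1/\beta$. For a comparison law $\nu$ on surrogates, define its approximation error by
$$a_\nu(\beta)=\int \mathrm{TV}(\pi_{\beta g},\pi_{\beta f})\,\nu(dg).$$
Its complexity is $K=\mathrm{KL}(\nu\|\Pi_0)$. For example, if $\Pi_0$ is uniform on $n$ candidates and $\nu$ is a point mass, then $K=\log n$.

## 3 Related Work

### 3.1 Sequential Design for Surrogate Posteriors

Reiser et al. (2025) and Roberts et al. (2026a) study the EP as an estimator, and Li (2026) uses it as a design law. Roberts et al. (2026b) survey active learning for surrogate inference, including tempered targets.

Budget-dependent guarantees are available for GP and kernel models (Oliveira et al., 2021; Kim and Sanz-Alonso, 2025; Li, 2026; Qing et al., 2026). Regret bounds for learning Gibbs laws are expressed through accumulated confidence widths or an eluder dimension (Zhao et al., 2025; Pedramfar and Ravanbakhsh, 2026). These quantities can be exponentially larger than $K$. The model in Proposition 12 has $K=\log n$ and eluder dimension at least $n-1$.

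### 3.2 Learning through Markov Chains

Conrad et al. (2016) and Järvenpää and Corander (2024) refine a surrogate along an MCMC path. A route that applies to any finite model is to run the exact chain and apply a minimum-distance estimator (Devroye and Lugosi, 2001). This uses $O(K/\varepsilon^2)$ independent draws. Conductance guarantees a relaxation time of order $\Phi^{-2}$ (Lawler and Sokal, 1988), which is attained by diffusive chains. The resulting budget is of order $K/(\Phi\varepsilon)^2$, up to logarithms and burn-in.

For general log-concave targets, the sampler of Kook and Vempala (2025) uses $\widetilde O(d^2)$ evaluations per draw from a warm start in isotropic position. The same route then costs $\widetilde O(d^2K/\varepsilon^2)$.

Koehler et al. (2023) show that functional inequalities convert local fitting criteria, such as score matching, into global error bounds. We use that principle as well. Their learner receives samples from the target, whereas ours has to find the target.

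### 3.3 Position of Consensus Annealing

Several of our ingredients are classical:

- querying where posterior draws disagree (Seung et al., 1992);
- choosing a temperature by an overlap criterion (Jasra et al., 2011);
- truncating importance weights (Ionides, 2008);
- analysing exponential weights and tempered posteriors through prior mass (Cesa-Bianchi and Lugosi, 2006; Zhang, 2006).

Our dilation resembles the stretch move of Goodman and Weare (2010). The random caps in Theorem 11 follow Nazarov (2003). Proposition 12 adapts the idea behind the counterexample of Bakhtiari et al. (2025) for Thompson sampling in convex bandits.

To our knowledge, the new step is to apply isoperimetry to the pointwise minimum of two independent surrogate densities. After averaging over one draw, this minimum is dominated by the EP. The error of the other draw can therefore be measured under the design actually used. The temperature rule keeps the mass of this minimum bounded below.

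## 4 Methods and Theory

### 4.1 State-Dependent Temperature

By dominated convergence, $R_t$ is continuous on $[0,1]$, and $R_t(0)=0$. We set
$$\beta_t=\max\{\beta\in[0,1]:R_t(\beta)\le1/8\}. \tag{2}$$
Then $\beta_t>0$, and $R_t(\beta_t)=1/8$ whenever $\beta_t<1$. Rounds with $\beta_t<1$ localise the posterior, and rounds with $\beta_t=1$ calibrate it. Rule (2) thus plays the role of the allocation rule in SALE.

For two functions $g$ and $h$, let $\pi_{g,h}$ be the probability law with density proportional to $p_g\wedge p_h$. Write $\beta=\beta_t$, draw $g,h$ independently from $\Pi_t$, and define
$$\mathcal E_t=\Big\{\int p_{\beta g}\wedge p_{\beta h}\wedge\bar p_{\beta,t}\ge\frac12\Big\},\qquad \pi_t^\wedge=\mathbb E_{g,h}\big[\pi_{\beta g,\beta h}\mid\mathcal E_t\big].$$
We call $\pi_t^\wedge$ the *consensus law*. It depends only on $\Pi_t$. Appendix A.1 shows that $\mathcal E_t$ has probability at least $1/2$.

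### 4.2 Probes and the Surrogate Update

A *probe* is an experiment that assigns a score $\ell_t(g)\in[0,1]$ to every surrogate. Write $\bar\ell_t(g)=\mathbb E\{\ell_t(g)\mid\mathcal H_t\}$. The probe *has constant* $\kappa\ge1$ if, at every round and with $\beta=\beta_t$,
$$\bar\ell_t(g)\le6\,\mathrm{TV}(\pi_{\beta g},\pi_{\beta f})\quad\text{for all }g, \tag{P1}$$
$$\mathrm{TV}(\pi_t^\wedge,\pi_{\beta f})\le\kappa\,\Pi_t\bar\ell_t. \tag{P2}$$
The first condition protects accurate surrogates. The second says that a wrong consensus is detected.

> **Algorithm 1: Consensus annealing**
>
> **Input:** a prior $\Pi_0$, a probe with constant $\kappa$, and a budget $T$.
>
> For $t=0,\dots,T-1$:
> 1. Compute $\beta_t$ from (2), and compute $\pi_t^\wedge$.
> 2. Run the probe to obtain $\ell_t$.
> 3. Set $L_t(g)=\frac12\big\{\ell_t(g)+\frac1{6\kappa}\mathrm{TV}(\pi_{\beta_tg},\pi_t^\wedge)\big\}$.
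> 4. Set $\Pi_{t+1}(dg)\propto e^{-L_t(g)}\,\Pi_t(dg)$.
>
> **Output:** $\widehat\pi_T$.

The second term of $L_t$ costs no evaluations. It removes surrogates whose errors lie in regions that the design rarely visits.

**Proposition 4.** *Let the probe have constant $\kappa$, and let $\nu$ satisfy $\sup_{\beta\le1}a_\nu(\beta)\le2^{-12}/\kappa$. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{TV}(\widehat\pi_T,\pi_f)\le2^{12}\kappa\left\{a_\nu(1)+\frac{\mathrm{KL}(\nu\|\Pi_0)+\log(2/\delta)}{T}\right\}. \tag{3}$$
*The same bound holds for the fraction of rounds with $\beta_t<1$.*

Thus the model needs only a fixed accuracy along the tempering path. Beyond that, only its error at the posterior matters. If $a_\nu(1)$ is replaced by $\sup_\beta a_\nu(\beta)$, then (3) holds for every $\nu$, because its right side exceeds one when the condition fails.

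Both probes below begin by drawing $\theta\sim\bar\pi_{\beta,t}$, where $\beta=\beta_t$. They use the residuals and weights
$$\Delta_g=\beta(f-g),\qquad w_t(g)=1\wedge\frac{p_{\beta g}(\theta)}{\bar p_{\beta,t}(\theta)}.$$
Neither requires $Z(\beta f)$.

### 4.3 Rapidly Mixing Posteriors

The *kernel probe* draws $\theta'\sim M_\beta(\theta,\cdot)$ and sets
$$\ell_t(g)=w_t(g)\big\{1-e^{\Delta_g(\theta)-\Delta_g(\theta')}\big\}_+.$$
For a Metropolis–Hastings kernel with a known proposal, this takes two evaluations of $f$.

**Theorem 5.** *Under Assumption 1, the kernel probe has constant $8/\Phi$. Hence, for every prior $\Pi_0$ and every $\nu$ with $\sup_\beta a_\nu(\beta)\le c\Phi$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\mathrm{TV}(\widehat\pi_T,\pi_f)\le\frac C\Phi\left\{a_\nu(1)+\frac{\mathrm{KL}(\nu\|\Pi_0)+\log(2/\delta)}{T}\right\}.$$

The budget scales with $\Phi^{-1}$ because the chain never has to equilibrate. It restarts from the surrogate at every round, and it only has to step out of the region that the surrogate already describes. The dependence on $\delta$ also makes severe failures exponentially unlikely in $\Phi T$, once the approximation and complexity terms are small.

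Longer probes make the approximation factor universal.

**Corollary 6.** *Suppose that the kernels $M_\beta$ are reversible with spectral gap at least $\gamma$. Apply the kernel probe with $\lceil2/\gamma\rceil$ steps of $(I+M_\beta)/2$. If $\sup_\beta a_\nu(\beta)\le c$, then*
$$O\big[\{\mathrm{KL}(\nu\|\Pi_0)+\log(2/\delta)\}/(\gamma\varepsilon)\big]$$
*kernel steps give $\mathrm{TV}(\widehat\pi_T,\pi_f)\le Ca_\nu(1)+\varepsilon$ with probability at least $1-\delta$.*

**Remark 7.** Define the pseudometric $D(g,h)=\sup_{\beta\le1}\mathrm{TV}(\pi_{\beta g},\pi_{\beta h})$. The perturbation lemma of Li (2026) gives $D(g,h)\le\|g-h\|_\infty$.

Consider any family $\{g_w:w\in[0,1]^P\}$, such as a neural network, with $\|g_w-g_{w'}\|_\infty\le L\|w-w'\|_\infty$ and $L\ge1$. Let $w$ be uniform under $\Pi_0$, and uniform on a cube of side $1/(LT)$ under $\nu$. Theorem 5 gives
$$\mathrm{TV}(\widehat\pi_T,\pi_f)\le\frac C\Phi\left\{\inf_wD(g_w,f)+\frac{P\log(LT)+\log(2/\delta)}T\right\}.$$
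Apart from its effect on $\Phi$, the scale of the log-posterior enters the estimation term only through $\log L$. Mixing several priors, such as GPs with different hyperparameters, adds at most the negative log-weight of the best component to the complexity.

### 4.4 Log-Concave Posteriors

A kernel with good conductance usually requires knowledge of the target's shape. Under Assumption 2, the surrogates can supply this shape.

Let $c_g$ be the mean of $\pi_g$. Let $q_g$ be the density of $c_g+(1+1/d)(X-c_g)$ for $X\sim\pi_g$, that is,
$$q_g(x)=\Big(\frac d{d+1}\Big)^d p_g\Big(\frac{dx+c_g}{d+1}\Big).$$
Set $\bar q_{\beta,t}=\int q_{\beta g}\,\Pi_t(dg)$. The *dilation probe* draws $\theta'\sim\bar q_{\beta,t}$ independently of $\theta$ and sets
$$\ell_t(g)=w_t(g)\left\{1\wedge\frac{p_{\beta g}(\theta')\,\big|1-e^{\Delta_g(\theta')-\Delta_g(\theta)}\big|}{\bar q_{\beta,t}(\theta')}\right\}.$$
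If $\theta'\notin\Omega$, all scores are zero. A round takes at most two evaluations.

**Theorem 8.** *Under Assumption 2, the dilation probe has constant $C\psi d$. Hence, for every $\nu$ with $\sup_\beta a_\nu(\beta)\le c/(\psi d)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\mathrm{TV}(\widehat\pi_T,\pi_f)\le C\psi d\left\{a_\nu(1)+\frac{\mathrm{KL}(\nu\|\Pi_0)+\log(2/\delta)}{T}\right\}.$$

The constants do not depend on the shape of $\Omega$, the range or smoothness of $f$, or the volume occupied by the posterior.

**Remark 9.** Concavity of the surrogates can always be arranged. The pseudometric $D$ is separable, since each function defines a continuous curve in $L^1(\lambda)$. Fix a $D$-dense sequence of concave functions. Replace each $g$ by the first member $\tilde g$ of this sequence whose distance to $g$ is within $1/T$ of the infimum. Since $f$ is concave,
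$$D(\tilde g,f)\le2D(g,f)+1/T.$$
Pushing $\nu$ and $\Pi_0$ forward does not increase their divergence. Theorem 8 therefore extends to every prior, with $\int D(g,f)\,\nu(dg)$ as the approximation term.

### 4.5 Noisy Evaluations

Now suppose that a query at $\theta$ returns $y=f(\theta)+\zeta$, with independent noise $\zeta\sim\mathcal N(0,\varsigma^2)$. Fix a working variance $\upsilon^2>0$ with $\upsilon^2\ge2\varsigma^2$. At round $t$, draw one query $\theta\sim\bar q_{\beta_t,t}$ and apply Bayes' rule,
$$\Pi_{t+1}(dg)\propto\exp\big[-\{y-g(\theta)\}^2/(2\upsilon^2)\big]\,\Pi_t(dg).$$
If $\theta\notin\Omega$, set $\Pi_{t+1}=\Pi_t$. Define
$$K_T=\inf_{r>0}\left\{-\log\Pi_0(\|g-f\|_\infty\le r)+\frac{Tr^2}{2\upsilon^2}\right\}.$$

**Theorem 10.** *Under Assumption 2,*
$$\mathbb E\,\mathrm{TV}(\widehat\pi_T,\pi_f)\le C\left\{\upsilon\sqrt{\frac{K_T}T}+\psi d\,(1+\upsilon^2)\frac{K_T}T\right\}.$$

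The first term is the usual regression rate, which is what one would obtain from design points sampled from the true posterior. The cost of not knowing the posterior appears only at order $1/T$. Any prior on continuous functions can be used after replacing each path by its least concave majorant, since this does not increase $\|g-f\|_\infty$.

### 4.6 Lower Bounds

Suppose that $f\sim\Pi_0$, where $\Pi_0$ has finite support and Shannon entropy at most $K$, with $K\ge1$. Taking $\nu=\delta_f$ and integrating over $\delta$, Theorems 5 and 8 give expected error $\varepsilon$ with $O\{K/(\Phi\varepsilon)\}$ and $O(\psi dK/\varepsilon)$ rounds, respectively. Neither budget can be substantially improved.

**Theorem 11.** *Let $0<\varepsilon\le c$. In each case below there is a finitely supported prior $\Pi_0$, of entropy at most $K$, for which every randomised adaptive procedure using $T$ exact evaluations of $f\sim\Pi_0$ has expected TV error at least $\varepsilon$.*

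*(a) Let $\Phi\le1/4$ and $K\ge2\log\{1/(\Phi\varepsilon)\}$. Every target satisfies Assumption 1 for a Metropolis–Hastings kernel with uniform proposal, and*
$$T\le\frac{cK}{\Phi\varepsilon\log\{1/(\Phi\varepsilon)\}}.$$

*(b) Let $K\ge\log(d/\varepsilon)$ and $d\ge C\log(K/\varepsilon)$. Assumption 2 holds, and*
$$T\le\frac{c\,dK}{\varepsilon\log(d/\varepsilon)\log(K/\varepsilon)}.$$

Finally, the temperature must be allowed to rise without bound. Fix $\beta_0>0$ and an integer $S\ge1$. Call a design *cold* if, at each round, it draws $S$ candidate points and evaluates $f$ at one of them, with each candidate drawn from some $p_{\beta g}$ or $q_{\beta g}$. Here $g$ lies in the support of $\Pi_0$ and $\beta\in[\beta_0,\infty]$, where $\beta=\infty$ selects the maximiser of $g$. All these choices may be randomised and adaptive.

With $\beta_0=1$, this class includes EP sampling, the AO with $\tau\le1$, Thompson sampling, and selection from an EP sample by any score.

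**Proposition 12.** *For all $d$, $\beta_0$ and $S$, there is a uniform prior on $n=\lceil e^{d/32}\rceil$ concave functions on $\mathbb B^d$ with the following property. For $f\sim\Pi_0$, every cold design with $T\le n/4-1$ evaluations has expected TV error at least $1/2$, whatever estimator it uses.*

For this prior, Theorem 8 attains any fixed accuracy with $O(\psi d^2)$ evaluations.

## 5 Conclusion

When the tempered posteriors mix, the number of evaluations needed for surrogate inference is governed by the complexity of the surrogate model and the first power of the inverse conductance. For log-concave posteriors, the latter is replaced by the dimension. The annealed EP attains these budgets without Gaussian structure or a correctly specified prior.

Our results concern evaluations only. Maintaining $\Pi_t$ can be computationally hard, the constants are large, and we have not tested the method numerically. For a well-specified GP with exact evaluations, interpolation can give faster asymptotic rates than bounds based on prior mass. Our lower bounds address the estimation terms. Whether the factors $\Phi^{-1}$ and $d$ in the approximation terms can be removed at the same budgets remains open.

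## Appendix A. Proofs

### A.1 Proof of Proposition 4

Fix a round and write $\beta=\beta_t$. For any $g$ and $h$,
$$1-\int p_{\beta g}\wedge p_{\beta h}\wedge\bar p_{\beta,t}\le \mathrm{TV}(\pi_{\beta g},\pi_{\beta h})+\mathrm{TV}(\pi_{\beta g},\bar\pi_{\beta,t}).$$
By convexity of TV, the right side has mean at most $2R_t(\beta)\le1/4$. Markov's inequality shows that $\mathcal E_t$ has probability at least $1/2$. Consequently, for every law $\rho$,
$$\mathrm{TV}(\pi_t^\wedge,\rho)\le2\,\mathbb E_{g,h}\big[\mathbf 1_{\mathcal E_t}\mathrm{TV}(\pi_{\beta g,\beta h},\rho)\big]. \tag{4}$$

Define $\epsilon_t(\beta)=\int\mathrm{TV}(\pi_{\beta g},\pi_{\beta f})\,\Pi_t(dg)$. The triangle inequality gives $R_t\le2\epsilon_t$. Together with convexity, this yields
$$\epsilon_t(\beta_t)\ge\frac1{16}\ \text{ if }\beta_t<1,\qquad \mathrm{TV}(\widehat\pi_T,\pi_f)\le\frac1T\sum_{t<T}\epsilon_t(1). \tag{5}$$

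**Exponential weights.** Let $Y_t=-\log\Pi_te^{-L_t}$. Telescoping and the Gibbs variational inequality give
$$\sum_tY_t=-\log\Pi_0e^{-\sum_tL_t}\le\mathrm{KL}(\nu\|\Pi_0)+\sum_t\nu L_t.$$
Write $\bar L_t=\mathbb E(L_t\mid\mathcal H_t)$. Since $0\le L_t\le1$,
$$\mathbb E(e^{-Y_t}\mid\mathcal H_t)\le e^{-(1-1/e)\Pi_t\bar L_t},\qquad \mathbb E(e^{\nu L_t}\mid\mathcal H_t)\le e^{(e-1)\nu\bar L_t}.$$
Apply Markov's inequality to the two resulting exponential supermartingales. With probability at least $1-\delta$, both
$$(1-1/e)\sum_t\Pi_t\bar L_t\le\sum_tY_t+\log\frac2\delta\quad\text{and}\quad\sum_t\nu L_t\le(e-1)\sum_t\nu\bar L_t+\log\frac2\delta$$
hold. Put $K'=\mathrm{KL}(\nu\|\Pi_0)+2\log(2/\delta)$. On this event,
$$\sum_t\Pi_t\bar L_t\le3\sum_t\nu\bar L_t+2K'. \tag{6}$$

**Absorbing the consensus penalty.** Put $s_t=\Pi_t\bar\ell_t$ and $v_t=\int\mathrm{TV}(\pi_{\beta_tg},\pi_t^\wedge)\,\Pi_t(dg)$. Then $2\Pi_t\bar L_t=s_t+v_t/(6\kappa)$. By (P1), (P2) and the triangle inequality,
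$$2\nu\bar L_t\le6a_\nu(\beta_t)+\frac{a_\nu(\beta_t)+\kappa s_t}{6\kappa}\le7a_\nu(\beta_t)+\frac{s_t}6.$$
Substitution into (6) gives
$$\sum_t\Big(\frac{s_t}2+\frac{v_t}{6\kappa}\Big)\le21\sum_ta_\nu(\beta_t)+4K'.$$
By (P2) again, $\epsilon_t(\beta_t)\le v_t+\kappa s_t$. Therefore
$$\sum_t\big\{\epsilon_t(\beta_t)-126\kappa\,a_\nu(\beta_t)\big\}\le24\kappa K'.$$

If $\beta_t<1$, the summand is at least $1/32$, by (5) and the condition on $\nu$. Let $N$ be the number of such rounds. Then
$$N+\sum_{t:\beta_t=1}\epsilon_t(1)\le32\{126\kappa Ta_\nu(1)+24\kappa K'\}.$$
The left side is at least $\sum_t\epsilon_t(1)$ and at least $N$. Both claims follow from (5). ∎

### A.2 Proofs of Theorem 5 and Corollary 6

Fix a round. Write $f,g,h$ for $\beta_tf,\beta_tg,\beta_th$, and drop the indices $\beta$ and $t$. Let $r_g=p_g/p_f$ and
$$k_g(\theta,\theta')=\{1-r_g(\theta')/r_g(\theta)\}_+.$$
Then
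$$\bar\ell(g)=\iint(p_g\wedge\bar p)(\theta)\,k_g(\theta,\theta')\,M(\theta,d\theta')\,\lambda(d\theta).$$
For a nonnegative $\pi_f$-integrable function $s$, define
$$\mathcal D(s)=\iint\{s(\theta)-s(\theta')\}_+\,M(\theta,d\theta')\,\pi_f(d\theta).$$

**Condition (P1).** Bounding $p_g\wedge\bar p$ by $p_g$ and using invariance,
$$\bar\ell(g)\le\mathcal D(r_g)\le\pi_f(r_g-1)_++\pi_f(1-r_g)_+=2\,\mathrm{TV}(\pi_g,\pi_f).$$

**Condition (P2).** Let $s=r_g\wedge r_h$ and $\omega=\pi_fs=\int p_g\wedge p_h$. Let $s_0$ be a median of $s$ under $\pi_f$. Applying Assumption 1 to the level sets of $s$ gives
$$\begin{aligned}
\mathcal D(s)&\ge\Phi\int_0^\infty\pi_f(s>u)\wedge\pi_f(s\le u)\,du=\Phi\,\pi_f|s-s_0|\\
&\ge\frac\Phi2\,\pi_f|s-\omega|=\Phi\,\omega\,\mathrm{TV}(\pi_{g,h},\pi_f).
\end{aligned}$$
In the other direction,
$$\frac{s(\theta')}{s(\theta)}\ge\frac{r_g(\theta')}{r_g(\theta)}\wedge\frac{r_h(\theta')}{r_h(\theta)},$$
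so $\{s(\theta)-s(\theta')\}_+\le s(\theta)(k_g+k_h)(\theta,\theta')$. Since $p_fs=p_g\wedge p_h$,
$$\mathcal D(s)\le\iint(p_g\wedge p_h)(\theta)\,(k_g+k_h)(\theta,\theta')\,M(\theta,d\theta')\,\lambda(d\theta).$$
In the term containing $k_g$, average over $h$ first and use $\mathbb E_h(p_g\wedge p_h)\le p_g\wedge\bar p$. Treat the other term symmetrically. This gives $\mathbb E_{g,h}\mathcal D(s)\le2\Pi\bar\ell$.

Since $\omega\ge1/2$ on $\mathcal E$, inequality (4) gives $\mathrm{TV}(\pi^\wedge,\pi_f)\le(8/\Phi)\Pi\bar\ell$. Theorem 5 now follows from Proposition 4.

For Corollary 6, the multi-step kernel has norm at most $(1-\gamma/2)^{\lceil2/\gamma\rceil}\le e^{-1}$ on centred functions in $L^2(\pi_f)$. Its flow out of a set $A$ is therefore at least $(1-e^{-1})\pi_f(A)\pi_f(A^c)$. Theorem 5 applies with $\Phi=1/4$. ∎

### A.3 Two Lemmas on Log-Concave Laws

We use two standard facts about a real log-concave random variable $X$ with standard deviation $\sigma$. Its density is at most $1/\sigma$, and $\mathbb P(X\ge\mathbb EX)\ge1/e$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). Linear images of log-concave laws are log-concave. Write $\Sigma_g$ for the covariance of $\pi_g$.

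If a concave $g$ attains its maximum $g^*$ at $x^*$, then $g\{(x+x^*)/2\}\ge\{g(x)+g^*\}/2$. Exponentiating and integrating gives
$$\pi_g\,e^{(g^*-g)/2}\le2^d. \tag{7}$$

**Lemma 13.** *Let $g$ be concave and $\|\Sigma_g^{-1/2}v\|\le1/(4d)$. Then $q_g(x)\ge e^{-4}p_g(x-v)$ for all $x$. In particular, $p_g\le e^4q_g$.*

*Proof.* Let $p^*=\max p_g$ and $A=\{p_g\ge e^{-3(d+1)}p^*\}$. This set is closed and convex. By (7) and Markov's inequality,
$$\pi_g(A^c)\le2^de^{-3(d+1)/2}\le1/10.$$
Suppose that $c_g+dv\notin A$. Then some half-space $\{x:\langle n,x-c_g\rangle\ge\langle n,dv\rangle\}$, with $n^\top\Sigma_gn=1$, is disjoint from $A$. Since $\langle n,dv\rangle\le1/4$, this half-space has probability at least $1/e-1/4>1/10$, a contradiction. Hence $c_g+dv\in A$.

Now write
$$\frac{dx+c_g}{d+1}=\frac d{d+1}(x-v)+\frac1{d+1}(c_g+dv).$$
Log-concavity gives
$$q_g(x)\ge e^{-1}\,p_g(x-v)^{d/(d+1)}\,e^{-3}(p^*)^{1/(d+1)}\ge e^{-4}p_g(x-v).\qquad∎$$

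For concave $f,g,h$, define
$$J_f(g,h)=\int_\Omega(p_g\wedge p_h)(1\wedge|f-g|)+\psi d\int_{\{f>g+1\}}\frac{e^f}{Z(g)}\wedge q_h.$$

**Lemma 14.** *If $f,g,h$ are concave and $\int p_g\wedge p_h\ge1/2$, then*
$$\mathrm{TV}(\pi_{g,h},\pi_f)\le C\{J_f(g,h)+J_f(h,g)\}.$$

*Proof.* By symmetry, assume that $Z:=Z(g)\ge Z(h)$. Let $m=g\wedge h$, which is concave, and set
$$\alpha=\int(p_g\wedge p_h)\{1\wedge|f-g|+1\wedge|f-h|\},\qquad B=\int_{\{f>m+1\}}\frac{e^f}Z\wedge q_g\wedge q_h.$$
Then $\alpha+\psi dB\le J_f(g,h)+J_f(h,g)$. We may assume that $\alpha<1/4$, since otherwise the claim is trivial.

**Step 1: reduction to the missed mass.** The set $G=\{|f-g|\le1,\ |f-h|\le1\}$ satisfies $\int_Gp_g\wedge p_h\ge1/4$. On $G$ we have $f\wedge m\ge g-2$, so
$$\int e^{f\wedge m}\ge Z/30. \tag{8}$$
Define
$$I=\int e^{f\wedge(m+1)},\qquad X=\int(e^f-e^{m+1})_+.$$
Thus $Z(f)=I+X$ and $Z/30\le I\le eZ$.

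We have $e^m\le Z(p_g\wedge p_h)\le e^g$, and hence
$$0\le Z(p_g\wedge p_h)-e^m\le Z(p_g\wedge p_h)(1\wedge|g-h|).$$
Also,
$$|e^f-e^m|\le2e^m(1\wedge|f-m|)+(e^f-e^{m+1})_+.$$
Integrating these two bounds gives $\|p_g\wedge p_h-e^f/Z\|_1\le3\alpha+X/Z$.

The TV distance between the normalisations of two nonnegative functions $u$ and $u'$ is at most $\|u-u'\|_1/\|u\|_1$. It is also at most one. Therefore
$$\mathrm{TV}(\pi_{g,h},\pi_f)\le6\alpha+60\,(X\wedge I)/Z.$$
It remains to prove that $X\wedge I\le C\psi dZB$.

**Step 2: truncation and comparison of covariances.** The target may be far more dispersed than the surrogates, so we first truncate it. By continuity, there is $k\ge1$ such that the concave function $F=f\wedge(m+k)$ satisfies
$$Z(F)=I+(X\wedge I)\le2eZ.$$
By (8), both $\int p_F\wedge p_g$ and $\int p_F\wedge p_h$ are at least $\omega_0=1/(60e)$.

Fix a direction, and let $\sigma_F$ and $\sigma_g$ be the standard deviations of $\pi_F$ and $\pi_g$ along it. By Chebyshev's inequality, a slab of half-width $\sigma_g\sqrt{2/\omega_0}$ has $\pi_g$-mass at least $1-\omega_0/2$. Its $\pi_F$-mass is then at least $\omega_0/2$. The density bound gives
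$$2\sigma_g\sqrt{2/\omega_0}\,/\sigma_F\ge\omega_0/2.$$
Hence $\Sigma_F\preceq C\Sigma_g$, and likewise $\Sigma_F\preceq C\Sigma_h$.

**Step 3: isoperimetry below the graph.** Consider the log-concave law
$$\mu(dx,du)=Z(F)^{-1}e^u\,\mathbf 1\{x\in\Omega,\ u\le F(x)\}\,\lambda(dx)\,du$$
on $\mathbb R^{d+1}$, with covariance $\Gamma$. Under $\mu$, $x\sim\pi_F$ and $F(x)-u$ is an independent standard exponential variable. By (7), the standard deviation of $u$ is at most $Cd$.

Let $S=\{(x,u):x\in\Omega,\ u\le m(x)+1\}$. Then
$$\mu(S)=I/Z(F)\ge1/2,\qquad 1-\mu(S)=(X\wedge I)/Z(F).$$
Choose $\eta=c/d$, with $c$ small enough that every $(v,w)\in\eta\Gamma^{1/2}\mathbb B^{d+1}$ satisfies
$$\|\Sigma_g^{-1/2}v\|\le\frac1{4d},\qquad\|\Sigma_h^{-1/2}v\|\le\frac1{4d},\qquad|w|\le1.$$
This is possible by Step 2, because $\|\Sigma_F^{-1/2}v\|\le\eta$ and $|w|\le Cd\eta$. With $S_\eta=S+\eta\Gamma^{1/2}\mathbb B^{d+1}$, inequality (1) gives
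$$Z(F)\,\mu(S_\eta\setminus S)\ge\frac\eta{2\psi}(X\wedge I). \tag{9}$$

Now take $(x,u)\in S_\eta\setminus S$ with $x\in\Omega$ and $u\le F(x)$. Then $m(x)+1<u\le f(x)$. Moreover, for some $v$ as above, $x-v\in\Omega$ and $u\le m(x-v)+2$. Applying Lemma 13 to both $g$ and $h$ yields
$$e^u\le e^6Z\,\Big\{\frac{e^{f(x)}}Z\wedge q_g(x)\wedge q_h(x)\Big\}.$$
Integrating first over $u$ and then over $\{f>m+1\}$ gives $Z(F)\mu(S_\eta\setminus S)\le e^6ZB$. Together with (9), this proves that $X\wedge I\le C\psi dZB$. ∎

### A.4 Proof of Theorem 8

Use the conventions of Appendix A.2. For $z\in\Omega$, let $H_g^z=|p_g-r_g(z)p_f|$. Then
$$\bar\ell(g)=\int(p_g\wedge\bar p)(z)\Big\{\int H_g^z\wedge\bar q\Big\}\,\lambda(dz). \tag{10}$$

**Condition (P1).** The inner integral is at most $1\wedge\{2\,\mathrm{TV}(\pi_g,\pi_f)+|r_g(z)-1|\}$. Since $r(1\wedge|r-1|)\le2|r-1|$ for $r\ge0$,
$$\bar\ell(g)\le2\,\mathrm{TV}(\pi_g,\pi_f)+2\pi_f|r_g-1|=6\,\mathrm{TV}(\pi_g,\pi_f).$$

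**Condition (P2).** Fix $(g,h)\in\mathcal E$ and $z\in\Omega$. Add constants to $g$ and $h$ so that $g(z)=h(z)=f(z)$. This changes none of their normalised densities, and it gives $H_g^z=|e^g-e^f|/Z(g)$ on $\Omega$. Consequently,
$$p_g(1\wedge|f-g|)\le2H_g^z,\qquad \frac{e^f}{Z(g)}\,\mathbf 1\{f>g+1\}\le2H_g^z.$$
The same bounds hold for $h$. Lemmas 13 and 14 give
$$\mathrm{TV}(\pi_{g,h},\pi_f)\le C\psi d\,\Big\{\int H_g^z\wedge q_h+\int H_h^z\wedge q_g\Big\}.$$

The left side does not depend on $z$. Integrate over $z$ against $p_g\wedge p_h\wedge\bar p$, whose mass is at least $1/2$. Bound this weight by $p_g\wedge\bar p$ in the first term and by $p_h\wedge\bar p$ in the second.

The first term now depends on $h$ only through $q_h$, and $\mathbb E_h(H_g^z\wedge q_h)\le H_g^z\wedge\bar q$. By (10) and symmetry,
$$\mathbb E_{g,h}\big[\mathbf 1_{\mathcal E}\mathrm{TV}(\pi_{g,h},\pi_f)\big]\le C\psi d\,\Pi\bar\ell.$$
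Inequality (4) gives (P2), and Proposition 4 completes the proof. ∎

### A.5 Proof of Theorem 10

Here $f$ and $g$ denote the untempered functions. For a function $\varphi$ on $[0,\infty)$, write
$$\langle\varphi\rangle_t=\int\!\!\int_\Omega\varphi(|g-f|)\,\bar q_{\beta_t,t}\,d\lambda\,\Pi_t(dg).$$
Set $u_t=\langle1\wedge x^2/\upsilon^2\rangle_t$, $\alpha_t=\langle1\wedge x\rangle_t$ and $b_t=\langle\mathbf 1\{x>1/2\}\rangle_t$. Separating the cases $x\le\upsilon$ and $x>\upsilon$, and using the Cauchy–Schwarz inequality, gives
$$\alpha_t\le\upsilon\sqrt{u_t}+u_t,\qquad b_t\le(1+4\upsilon^2)u_t. \tag{11}$$

**Prediction error.** Let $\xi=g(\theta)-f(\theta)$ at the query point of round $t$, with $\xi=0$ if $\theta\notin\Omega$. The update reweights $\Pi_t$ by
$$W_t(g)=\exp\{-\xi^2/(2\upsilon^2)+\xi\zeta/\upsilon^2\}.$$
Since $\upsilon^2\ge2\varsigma^2$, we have
$$\mathbb E_\zeta W_t(g)\le e^{-\xi^2/(4\upsilon^2)}\le1-\tfrac15(1\wedge\xi^2/\upsilon^2).$$
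The inequality $-\log x\ge1-x$ then gives $\mathbb E(-\log\Pi_tW_t\mid\mathcal H_t)\ge u_t/5$.

Let $\nu$ be $\Pi_0$ conditioned on $\|g-f\|_\infty\le r$. Telescoping as in Appendix A.1,
$$\sum_t-\log\Pi_tW_t\le\mathrm{KL}(\nu\|\Pi_0)-\sum_t\nu\log W_t.$$
Taking expectations and optimising over $r$ yields
$$\sum_t\mathbb Eu_t\le5K_T. \tag{12}$$

**Posterior error.** Draw $g,h,g'$ independently from $\Pi_t$, and put $\beta=\beta_t$. Because $\beta\le1$,
$$\beta|g'-g|\le|g'-f|+|g-f|.$$
Also $p_{\beta g}\wedge p_{\beta h}\le e^4q_{\beta h}$, and $h$ is independent of $(g,g')$. Hence both $\mathbb EJ_{\beta f}(\beta g,\beta h)$ and $\mathbb EJ_{\beta g'}(\beta g,\beta h)$ are at most $C(\alpha_t+\psi db_t)$, where the expectations are over these draws.

Apply (4) and Lemma 14, once with target $\beta f$ and once with the concave target $\beta g'$. This gives
$$\epsilon_t(\beta)\le\mathrm{TV}(\pi_t^\wedge,\pi_{\beta f})+\mathbb E_{g'}\mathrm{TV}(\pi_t^\wedge,\pi_{\beta g'})\le C(\alpha_t+\psi db_t).$$
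By (5), $\epsilon_t(1)\le16\epsilon_t(\beta_t)$ in every round. Summing over $t$ and using (5), (11), (12) and Jensen's inequality proves the theorem. ∎

### A.6 Proof of Theorem 11

In both constructions, $f=f_\xi$ is determined by independent Bernoulli$(p)$ bits $\xi$. Each bit has entropy at most $p\log(e/p)$. Queries reveal some of the bits, and given the transcript the others remain independent Bernoulli$(p)$ variables.

Let $\xi'$ be obtained from $\xi$ by resampling the unrevealed bits. Then $\xi$ and $\xi'$ have the same conditional law, so every estimator $\widehat\pi$ satisfies
$$2\,\mathbb E\,\mathrm{TV}(\widehat\pi,\pi_{f_\xi})\ge\mathbb E\,\mathrm{TV}(\pi_{f_\xi},\pi_{f_{\xi'}}). \tag{13}$$
It suffices to show that the right side is at least $2\varepsilon$.

**Part (a).** Let $\phi=2\Phi$, $p=32\varepsilon\phi$ and $N=\lfloor K/\{p\log(e/p)\}\rfloor$. The assumption on $K$ gives $Np\ge1$. Divide $[0,1]$ into $N$ equal cells, with one bit per cell. Set $f_\xi=\log(1/\phi)$ on the union $A_\xi$ of the cells whose bit is one, and $f_\xi=0$ elsewhere. The entropy is at most $K$.

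For every $\beta\le1$, we have $p_{\beta f}\le1/\phi$. The Metropolis–Hastings kernel with uniform proposal therefore satisfies $M_\beta(\theta,\cdot)\ge\phi\,\pi_{\beta f}$. Its conductance is at least $\Phi$.

Let $T\le N/2$ and $A=A_\xi\setminus A_{\xi'}$. Each query reveals at most one bit, so $\mathbb E\lambda(A)\ge p/4$. Also $\mathbb E\lambda(A_\xi)^2\le p^2+p/N\le2p^2$. Since $1\le Z(f_\xi)\le1+\lambda(A_\xi)/\phi$,
$$\pi_{f_\xi}(A)-\pi_{f_{\xi'}}(A)\ge\frac{\lambda(A)}\phi\Big\{1-\frac{\lambda(A_\xi)}\phi\Big\}-\lambda(A)\ge\frac{\lambda(A)}{2\phi}-\frac{\lambda(A_\xi)^2}{\phi^2}.$$
The expectation of the right side is at least $4\varepsilon-2048\varepsilon^2$, which is at least $2\varepsilon$ for small $\varepsilon$.

**Part (b): a family of caps.** Let $N\ge3$ and $k=\lceil4\log(2N)\rceil$. Let $U$ be uniform on the unit sphere of $\mathbb R^k$, and let $V$ be uniform on $\mathbb B^k$. Choose $a>0$ with $\mathbb P(U_1>a)=1/N$.

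The density of $V_1$ at $s$ is $\frac k{k-1}(1-s^2)$ times that of $U_1$. The standard bound $\mathbb P(U_1>s)\le e^{-ks^2/2}$ therefore gives
$$\mathbb P(V_1>a)\ge\tfrac12\,\mathbb P(a<U_1\le2^{-1/2})\ge\frac1{4N}.$$

For unit vectors $u_1,\dots,u_N$, consider the caps $\{x\in\mathbb B^k:\langle u_j,x\rangle>a\}$. Let $v_j$ be the fraction of $\mathbb B^k$ that lies in cap $j$ and in no other cap. Then $v_j\le1/N$.

If the $u_j$ are independent and uniform, a fixed point of $\mathbb B^k$ lies in each cap with probability at most $1/N$. Thus
$$\mathbb E\sum_jv_j\ge N(1-1/N)^{N-1}\,\mathbb P(V_1>a)\ge\frac1{4e}.$$
Fix vectors for which $\sum_jv_j\ge1/11$.

**Part (b): the prior.** Set
$$N=\Big\lfloor\frac K{1408\,\varepsilon\log(d/\varepsilon)}\Big\rfloor,\qquad n=\lfloor d/k\rfloor,\qquad p=\frac{1408\,\varepsilon}n.$$
The assumptions ensure that $N\ge3$, $n\ge1$ and $p\le1/2$. Let $\Omega=(\mathbb B^k)^n\times[0,1]^{d-nk}$, and write $\theta^{(b)}$ for block $b$ of $\theta$. With bits $\xi_{bj}$, for $b\le n$ and $j\le N$, define
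$$f_\xi(\theta)=-L\max_{(b,j):\,\xi_{bj}=0}\big(\langle u_j,\theta^{(b)}\rangle-a\big)_+,$$
where an empty maximum is zero. These functions are concave, and the entropy is at most $nNp\log(e/p)\le K$.

Let $\rho_\xi$ be the uniform law on $\{f_\xi=0\}$, which is a product set of positive volume. Choose $L$ so large that $\mathrm{TV}(\pi_{f_\xi},\rho_\xi)\le\varepsilon$ for all $\xi$.

**Part (b): information per query.** We give the procedure extra information. At a query $\theta$, order the pairs $(b,j)$ by decreasing $\langle u_j,\theta^{(b)}\rangle$. Reveal their bits in this order, up to and including the first zero. These bits determine $f_\xi(\theta)$. The expected number of new bits per query is at most $1/(1-p)\le2$.

Suppose that $T\le nN/88$, which covers the stated budget. With probability at least $1/2$, at most $nN/22$ bits are revealed. On that event, the set $\mathcal J$ of unrevealed pairs satisfies
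$$\sum_{(b,j)\in\mathcal J}v_j\ge\frac n{11}-\frac n{22}=\frac n{22}.$$

If $\xi_{bj}=1$ and $\xi'_{bj}=0$, then the part of block $b$ lying only in cap $j$ is allowed by $\xi$ and excluded by $\xi'$. These parts are disjoint. The product structure therefore gives
$$\mathrm{TV}(\rho_\xi,\rho_{\xi'})\ge1-\rho_\xi(f_{\xi'}=0)\ge1-\exp\Big\{-\sum_{b,j}v_j\,\xi_{bj}(1-\xi'_{bj})\Big\}.$$
Given the transcript, the exponential has expectation
$$\prod_{(b,j)\in\mathcal J}\{1-p(1-p)(1-e^{-v_j})\}\le\exp\Big(-\frac p4\sum_{(b,j)\in\mathcal J}v_j\Big).$$
Hence $\mathbb E\,\mathrm{TV}(\rho_\xi,\rho_{\xi'})\ge(1-e^{-16\varepsilon})/2\ge4\varepsilon$. By the choice of $L$, the right side of (13) is at least $2\varepsilon$. ∎

### A.7 Proof of Proposition 12

A spherical cap $\{x:\langle u,x\rangle>1/4\}$ has normalised measure at most $e^{-d/32}$. A greedy choice therefore gives $n$ unit vectors with $\langle u_i,u_j\rangle\le1/4$ for $i\ne j$. Define
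$$\varphi_j(x)=-\|x\|^2+(1.1-\|x-u_j\|)_+^2.$$
The function $\chi(s)=(1.1-s)_+^2-s^2$ is concave and decreasing on $[0,\infty)$, with $\chi'(0)=-2.2$. Since
$$\varphi_j(x)=\chi(\|x-u_j\|)-2\langle x-u_j,u_j\rangle-1,$$
the function $\varphi_j$ is concave, and $u_j$ is its unique maximiser.

Let $\Pi_0$ be uniform on the functions $g_j=L\varphi_j$. Let $B_j$ be the ball of radius $0.1$ about $u_j$. These balls are disjoint. Since $\|u_i-u_j\|\ge\sqrt{1.5}>1.2$, we have $g_j(x)=-L\|x\|^2$ on $B_i$ for every $i\ne j$.

As $\beta L\to\infty$, both $p_{\beta g_j}$ and $q_{\beta g_j}$ concentrate at $u_j$. Choose $L$ so that both give mass at least $1-\eta$ to $B_j$ for all $j$ and all $\beta\ge\beta_0$, where $\eta=1/(4nS)$. Modify the design by conditioning each candidate to lie in the corresponding ball. The original and modified runs can be coupled to agree with probability at least $1-TS\eta$.

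Write $f=g_J$. Run the modified design against the function $-L\|x\|^2$. This run is independent of $J$ and queries at most $T$ of the balls. It coincides with the run against $g_J$ unless it queries $B_J$. Therefore the estimator of the original design satisfies
$$\mathbb E\,\widehat\pi(B_J)\le\frac{T+1}n+TS\eta.$$
Since $\pi_f(B_J)\ge1-\eta$,
$$\mathbb E\,\mathrm{TV}(\widehat\pi,\pi_f)\ge1-\frac{T+1}n-(TS+1)\eta\ge\frac12.\qquad∎$$
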